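\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[inline]{enumitem}

\newcommand{\SP}{\mathrm{SP}}
\newcommand{\Fac}{\mathrm{Fac}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\Mod}{\mathcal{M}}

\title{Sharp Exponents for Testing Pomset Recognizers with a Bounded Number of Threads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Testing Pomset Recognizers with a Bounded Number of Threads}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Pomset recognizers are finite algebras that model fork-join programs.
A black-box recognizer with at most $k$ more states than its specification can be checked by the $W$-method of Pommellet et al., using a number of tests doubly exponential in $k$.
We determine how many tests are needed to certify all executions with at most $d$ simultaneous threads, over $\sigma\ge2$ letters, by
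\begin{enumerate*}
\item proving that, for every fixed minimal specification and fixed $d$, the optimum is $\sigma^{(\gamma_d+o(1))k^{1-2^{-d}}}$ as $k\to\infty$, with an explicit constant $\gamma_d$,
\item finding, for fixed $\sigma$ and $d\ge2$, the leading term of the exponent for the worst $n$-state specification, uniformly in $n\ge4$, and
\item finding this worst-case exponent up to an absolute constant factor when $k$ is large and $d$ varies too.
\end{enumerate*}
For fixed $n$ and $\sigma$, the cost passes from subexponential to superexponential at $\log_2(\log k/\log\log k)+O(1)$ threads.
\end{abstract}

\section{Introduction}

The cost of testing a sequential system is well understood.
Suppose that a specification is a word automaton with $n$ states over $\sigma$ letters, and that its implementation has at most $k$ extra states.
Then $O(n^2\sigma^{k+1})$ tests decide whether the two are equivalent, and a factor exponential in $k$ cannot be avoided~\cite{chow,vasilevskii}.

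An execution of a fork-join program is a \emph{series-parallel pomset} rather than a word.
For instance, $(ab\parallel b)a$ starts two threads, waits for both, then performs $a$.
Its \emph{width}, the largest number of threads running at once, is $2$.
A natural finite model for such programs is the \emph{pomset recognizer} (PR), which evaluates an execution in a finite algebra~\cite{heerdt,lodaya}.

Pommellet, Amrane, Delaporte, Du Prey and Peyron~\cite{pommellet} carried the $W$-method over to PRs, in order to simulate the equivalence queries of their learning algorithm.
They bound the size of their suite by $n(\sigma+n)^{2^{k+1}}$ and leave its improvement for future work.
The suite contains every word of length $2^{k+1}$, so it remains doubly exponential even if only single-threaded executions are of interest.

Two features of the problem are left unused by that construction:
\begin{itemize}
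\item A PR is associative. It assigns a state to every factor of an execution, and not merely to the subterms of one of its parse trees.
\item A program often runs a bounded number $d$ of threads, or only has to be certified up to that number.
\end{itemize}
We show that together they govern the cost of testing.
Throughout, $\sigma\ge2$ and specifications are minimal.
Our contributions are as follows.
\begin{description}
\item[A subexponential test suite.]
For a fixed specification and fixed $d$, we certify all executions of width at most $d$ with $\sigma^{(\gamma_d+o(1))k^{1-2^{-d}}}$ tests.

\item[A matching lower bound.]
That many tests are necessary for \emph{every} specification, with the same constant $\gamma_d$ (Theorem~\ref{th:every}).
Each thread therefore halves the gap between the power of $k$ and $1$:
\[
\begin{array}{c|c|c|c|c}
d&1&2&3&4\\ \hline
\log_\sigma(\text{tests})\ &\ 1.414\,k^{1/2}\ &\ 1.476\,k^{3/4}\ &\ 1.124\,k^{7/8}\ &\ 0.933\,k^{15/16}
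\end{array}
\]

\item[The role of $n$ and $d$.]
For fixed $d\ge2$, we obtain the leading term of the worst-case exponent as $k\to\infty$, however fast $n$ grows (Theorem~\ref{th:worst}).
When $d$ varies as well, we obtain it up to a constant factor (Theorem~\ref{th:uniform}).

\item[Learning without equivalence queries.]
The same exponent describes the number of membership queries needed to learn a language of fixed width, given a bound on its number of states (Corollary~\ref{cor:learn}).
\end{description}

Intuitively, a PR can hide a fault on a single execution by spending one state on each of its factors.
A word of length $r$ has up to about $r^2/2$ factors, so $k$ states hide an arbitrary word of length about $\sqrt{2k}$.
With two threads, consider a sequence of $\sqrt k$ fork-join blocks, each running two words of length $k^{1/4}$.
It still has $O(k)$ factors, but it has $2k^{3/4}$ letters.
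Each further thread allows one more level of nesting.
The main work is to prove that neither shared factors nor the states of the specification offer a better hiding place.

\subsection{Related works}

\paragraph{Pomset languages.}
Lodaya and Weil~\cite{lodaya} studied recognizable series-parallel languages and singled out those of bounded width.
Van Heerdt et al.~\cite{heerdt} gave a learning algorithm for PRs.
The closest work to ours is~\cite{pommellet}, from which we take the testing problem.
We are not aware of earlier work on how its cost depends on width.

\paragraph{Complete test suites.}
Combining a state cover with a characterization set is the idea of Vasilevskii~\cite{vasilevskii} and Chow~\cite{chow}, and our suite keeps this shape.
Recent work varies the class of admissible implementations~\cite{kruger,vaandrager}, or extends the method to other kinds of automata by categorical means~\cite{kocsis2,kocsis1}.
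Our bound for $d=1$ is compatible with the classical lower bound, because the states counted here are monoid elements.

\paragraph{Orders and factors.}
We need a well-order on pomsets that contexts preserve.
Ours borrows from orders for rewriting modulo associativity and commutativity, namely polynomial interpretations~\cite{narendran} and Knuth--Bendix tie-breaking~\cite{steinbach}.
We arrange for it to respect width as well.

Our count of tests uses the observation that a window containing a first occurrence is itself a first occurrence.
Raskhodnikova et al.~\cite{raskhodnikova} used it to relate Lempel--Ziv parsing to the number of factors of a word.
Stucky-Mack~\cite{stucky} recently applied it to count words with few factors of each length.
We bound the total number of factors instead, and have to handle nested sequences that share factors across levels.

\section{Preliminary Definitions}

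We fix an alphabet $\Sigma$ of size $\sigma\ge2$, ordered in some way, with least letter $a$.
\emph{Logarithms are in base $\sigma$} unless another base is shown.

\subsection{Series-parallel pomsets}

A \emph{bimonoid} is a set with two associative operations $\cdot$ and $\parallel$ that share a neutral element, $\parallel$ being commutative.
The set $\SP$ of \emph{pomsets} is the free bimonoid on $\Sigma$~\cite{bloom}, with neutral element $\varepsilon$.

A pomset is \emph{sequential} (resp.\ \emph{parallel}) if it equals $uv$ (resp.\ $u\parallel v$) for non-empty $u,v$.
A \emph{block} is a letter or a parallel pomset.
A \emph{branch} is a letter or a sequential pomset.
We use the unique decomposition theorem~\cite{gischer}.
It states that a non-empty pomset is exactly one of a letter, sequential, or parallel; that it is the sequential product of a unique sequence of blocks; and that it is the parallel product of a unique multiset of branches.

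\begin{definition}[Width]
The width of $\varepsilon$ is $0$ and that of a letter is $1$.
The width of $uv$ is the maximum of the widths of $u$ and $v$, and that of $u\parallel v$ is their sum.
We write $\SP_d$ for the set of pomsets of width at most $d$.
\end{definition}
In particular, $\SP_1=\Sigma^*$ and $\SP_\infty=\SP$.

\subsection{Contexts and factors}

A \emph{context} $c$ is obtained from a hole $\square$ by composing it zero or more times with non-empty pomsets.
Filling the hole with $v$ gives the pomset $c[v]$.

\begin{definition}[Factors]
A pomset $v$ is a \emph{factor} of $u$ if $u=c[v]$ for some context $c$.
The set of factors of $u$ is $\Fac(u)$; it contains $\varepsilon$ and $u$.
A set is \emph{factor-closed} if it contains the factors of all its elements.
\end{definition}

A non-empty proper factor of $u$ is a factor of one of the two parts in some decomposition of $u$ into two non-empty pomsets.
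Unique decomposition thus gives the following description.

\begin{property}\label{prop:fac}
The factors of a product of blocks $b_1\cdots b_m$ are the products of consecutive blocks and the factors of the $b_i$.
If $g$ and $g'$ are branches, then $\Fac(g\parallel g')=\{g\parallel g'\}\cup\Fac(g)\cup\Fac(g')$.
\end{property}

\begin{example}
The factors of $u=(ab\parallel b)a$ are $\varepsilon$, $a$, $b$, $ab$, $ab\parallel b$ and $u$.
\end{example}

\subsection{Pomset recognizers}

A \emph{pomset recognizer} $\Hyp$ consists of a finite bimonoid of \emph{states}, a homomorphism from $\SP$ to it, and a set of accepting states.
The image of $u$ is called the state of $u$ in $\Hyp$.
We set $\Hyp(u)=1$ if this state is accepting and $\Hyp(u)=0$ otherwise.
The language of $\Hyp$ is $L(\Hyp)=\{u\mid\Hyp(u)=1\}$.

A context $c$ \emph{separates} the states of $u$ and $v$ if $\Hyp(c[u])\ne\Hyp(c[v])$.
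A PR is \emph{minimal} if each state is the state of some pomset and any two distinct states are separated by some context.
A \emph{characterization set} is a set of contexts that contains $\square$ and separates every pair of distinct states.

A minimal PR with $n$ states has a characterization set of size at most $n$.
Indeed, starting from $\{\square\}$, each context added for a pair not yet separated strictly refines a partition of the states.

\subsection{Complete test suites}

\begin{definition}[Completeness up to width $d$]
Let $\Hyp$ be a minimal PR with $n$ states, $k\ge0$ and $1\le d\le\infty$.
A set $Z\subseteq\SP$ is \emph{$(k,d)$-complete} for $\Hyp$ if every PR with at most $n+k$ states that agrees with $\Hyp$ on $Z$ also agrees with $\Hyp$ on $\SP_d$.

The least size of such a set is $\tau_d(\Hyp,k)$.
Its maximum over minimal PRs with $n$ states is $\tau_d(n,k)$.
\end{definition}

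This definition restricts neither the width of the two languages nor that of the tests.
If both languages are promised to lie in $\SP_d$, then wider tests can be dropped, and a $(k,d)$-complete suite decides full equivalence.
Our lower bounds also hold under this promise (Remark~\ref{rem:robust}).

\section{A Test Suite Based on Factors}\label{sec:suite}

In this section and the next, $\Hyp$ is a minimal PR with $n$ states, and $W$ is a characterization set of $\Hyp$ with $|W|\le n$.

\subsection{Ordering pomsets}

We want to minimize a counterexample by replacing its factors.
Minimizing the number of letters will not do, since a smaller factor may be wider.
The following order, constructed in Appendix~\ref{app:order}, avoids this problem.

\begin{lemma}\label{lem:order}
There is a well-order $\prec$ on $\SP$, with least element $\varepsilon$, such that:
\begin{enumerate}
\item if $u\prec v$, then $c[u]\prec c[v]$ for every context $c$;
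\item if $u$ is a proper factor of $v$, then $u\prec v$;
\item if $u\prec v$, then the width of $u$ is at most that of $v$.
\end{enumerate}
\end{lemma}

Let $P$ consist of the $\prec$-least pomset of each state of $\Hyp$.
Then $|P|=n$ and $\varepsilon\in P$.
Moreover, $P$ is factor-closed.
Indeed, if $c[v]\in P$ and some $v'\prec v$ had the same state as $v$, then $c[v']\prec c[v]$ would have the same state as $c[v]$.

\subsection{Completeness of the suite}

\begin{definition}[Factor suite]
Given $k$ and $d$, let
\[
U=\{u\in\SP_d : |\Fac(u)\setminus P|\le k+1\}.
\]
The \emph{factor suite} of $\Hyp$ is $Z=\{c[u]\mid c\in W,\ u\in P\cup U\}$.
\end{definition}

\begin{theorem}\label{th:complete}
For all $k\ge0$ and $1\le d\le\infty$, the factor suite is $(k,d)$-complete.
\end{theorem}

\begin{proof}
Let $\Mod$ have at most $n+k$ states and agree with $\Hyp$ on $Z$.
Call $u$ \emph{sound} if $\Hyp(c[u])=\Mod(c[u])$ for all $c\in W$.
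Soundness depends only on the states of $u$ in $\Hyp$ and $\Mod$, and all elements of $P\cup U$ are sound.
Since $W$ is a characterization set, two sound pomsets with the same state in $\Mod$ have the same state in $\Hyp$ \textbf{(i)}.

As $\square\in W$, it suffices to show that every element of $\SP_d$ is sound.
Suppose otherwise, and let $u$ be the least unsound pomset.
By Lemma~\ref{lem:order}, $u\in\SP_d$ and all elements of $Q=P\cup(\Fac(u)\setminus\{u\})$ are sound.

We claim that each $v\in Q$ is the least sound pomset with its state in $\Mod$.
Let $v'\prec v$ be sound and have the same state in $\Mod$.
By \textbf{(i)}, it also has the same state in $\Hyp$, so $v\notin P$.
Hence $u=c[v]$ for some context $c$.
Then $c[v']\prec u$ has the same two states as $u$ and is unsound, which contradicts the choice of $u$.

Distinct elements of $Q$ therefore have distinct states in $\Mod$, and $|Q|\le n+k$.
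It follows that $|\Fac(u)\setminus P|\le k+1$.
So $u\in U$ and $u$ is sound, a contradiction. \qed
\end{proof}

\section{Counting the Tests}

The elements of $U$ can be much longer than the examples of the introduction, because repetition creates few factors.
We show that repetition also carries little information.
In this section $d$ is finite and $N=n+k+1$.

\subsection{Costs}

\begin{definition}[Cost]
A set $D$ is \emph{admissible} if it is factor-closed, contains $P$, and has at most $N$ elements.
Given an admissible $D$ and pomsets $u_1,\dots,u_r$, let $D'=D\cup\Fac(u_1)\cup\dots\cup\Fac(u_r)$.
We define $\cost_D(u_1,\dots,u_r)$ as $|D'\setminus D|$ if $D'$ is admissible, and as $\infty$ otherwise.
\end{definition}

Finite costs are at most $k+1$.
Given a real parameter $t>0$, the \emph{mass} of $S\subseteq\SP$ is
\[
\mu(S)=\sup_{D\text{ admissible}}\ \sum_{u\in S}\sigma^{-\cost_D(u)/t}.
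\]
Whenever $\cost_D(u_1)$ is finite, we have
\[
\cost_D(u_1,\dots,u_r)=\cost_D(u_1)+\cost_{D\cup\Fac(u_1)}(u_2,\dots,u_r).
\]
By induction on $r$, every admissible $D$ therefore satisfies
\begin{equation}\label{eq:chain}
\sum_{u_1\in S_1,\dots,u_r\in S_r}\sigma^{-\cost_D(u_1,\dots,u_r)/t}\le\mu(S_1)\cdots\mu(S_r).
\end{equation}
The supremum over $D$ is what accounts for factors shared between the $u_i$.

\subsection{Windows}

Intuitively, a sequence of blocks can be described by $r$ explicit blocks and \emph{one} copy instruction, and the explicit blocks force about $r^2/2$ further factors.

\begin{lemma}[One copy suffices]\label{lem:window}
Let $D$ be admissible and $\cost_D(u)<\infty$.
Then we can write
\[
u=e_1\cdots e_i\cdot z\cdot e_{i+1}\cdots e_r
\]
with $0\le i\le r\le k+2$ and blocks $e_1,\dots,e_r$, in such a way that:
\begin{enumerate}
\item $\cost_D(u)\ge r(r-1)/2+\cost_D(e_1,\dots,e_r)$;
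\item $z$ lies in a set of at most $(r+1)N$ pomsets that depends only on $D$, $i$ and $e_1,\dots,e_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u=b_1\cdots b_m$ be the decomposition into blocks.
A \emph{window} is a possibly empty interval of positions, and its \emph{value} is the product of its blocks.
Call a window \emph{old} if its value
\begin{enumerate}[label=(\alph*)]
\item belongs to $D$, or
\item is a factor of a block at a position outside the window, or
\item is also the value of a window that starts further left.
\end{enumerate}
The empty window is old.
Choose an old window of maximal length $m-r$.
Let $z$ be its value and let $e_1,\dots,e_r$ be the blocks outside it, $i$ of them on its left.

There are $r(r-1)/2$ windows of length at least $m-r+2$, and none of them is old.
Two windows with the same value have the same length, so by (c) these windows have distinct values.
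By (a) and (b), such a value is neither in $D$ nor a factor of a block outside its window.
Nor is it a factor of a block inside its window, since the window has at least two blocks.
We have found $r(r-1)/2$ factors of $u$ outside $D\cup\Fac(b_1)\cup\dots\cup\Fac(b_m)$.
This proves item 1.
It also gives $r(r-1)/2\le k+1$, whence $r\le k+2$.

In cases (a) and (b), $z$ belongs to $D\cup\Fac(e_1)\cup\dots\cup\Fac(e_r)$, which has at most $N$ elements.
In case (c), there is a shift $1\le p\le i$ such that $b_j=b_{j-p}$ at each position $j$ of the window.
Then $z$ is determined by $e_1,\dots,e_i$, by $p$, and by the length of the window.
This length is less than $N$, because the $m+1$ products $b_1\cdots b_j$ with $0\le j\le m$ are distinct factors of $u$.
Altogether there are at most $N+rN$ candidates for $z$. \qed
\end{proof}

\subsection{A recurrence on the width}

Let $E=\log\bigl(N(k+3)^3\bigr)$.
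We define numbers $y_1,x_1,y_2,x_2,\dots$ by $y_1=t$ and
\begin{equation}\label{eq:rec}
\begin{aligned}
x_j&=tE+\tfrac12\bigl(y_j+\tfrac12\bigr)^2&&(j\ge1),\\
y_j&=t\log(j-1)+\max_{0<i<j}(x_i+x_{j-i})&&(j\ge2).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:count}
For every $t>0$, the factor suite satisfies
\[
\log|Z|\le1+2\log n+\frac{k+1+x_d}{t}.
\]
\end{lemma}

\begin{proof}
Let $\mathrm{Bl}_j$ be the set of blocks of width at most $j$.
We prove by induction on $j$ that $\mu(\mathrm{Bl}_j)\le\sigma^{y_j/t}$ and $\mu(\SP_j)\le\sigma^{x_j/t}$.
\begin{description}
\item[Blocks.]
We have $\mu(\mathrm{Bl}_1)\le\sigma$, since $\mathrm{Bl}_1=\Sigma$.
For $j\ge2$, each $b\in\mathrm{Bl}_j$ equals $v\parallel v'$ with $v\in\SP_i$ and $v'\in\SP_{j-i}$ for some $0<i<j$; for a letter, take $v'=\varepsilon$.
As $\cost_D(b)\ge\cost_D(v,v')$, inequality~\eqref{eq:chain} gives
\[
\mu(\mathrm{Bl}_j)\le\sum_{0<i<j}\mu(\SP_i)\,\mu(\SP_{j-i})\le\sigma^{y_j/t}.
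\]
\item[Sequences.]
The blocks of an element of $\SP_j$ lie in $\mathrm{Bl}_j$.
We sum over the data $r,i,e_1,\dots,e_r,z$ of Lemma~\ref{lem:window} and apply~\eqref{eq:chain}:
\[
\mu(\SP_j)\le\sum_{r=0}^{k+2}(r+1)^2N\,\sigma^{(ry_j-r(r-1)/2)/t}.
\]
Since $r(y_j+\frac12)-\frac12r^2\le\frac12(y_j+\frac12)^2$, this is at most $\sigma^{x_j/t}$.
\end{description}
Every $u\in U$ has $\cost_P(u)\le k+1$, so $|U|\le\sigma^{(k+1)/t}\mu(\SP_d)$.
Finally, $|Z|\le n(n+|U|)\le2n^2|U|$. \qed
\end{proof}

The squaring in~\eqref{eq:rec} occurs once per thread.
It remains to choose $t$.

\begin{definition}[Testing exponent]
For $2\le d<\infty$, let $q=2^{d-1}$.
For reals $k>0$ and $\ell\ge0$, let
\[
\Phi_d(k,\ell)=\min_{t>0}\ \frac{k+2(\ell t+t^2/2)^q}{t}.
\]
\end{definition}

\begin{lemma}\label{lem:opt}
Let $t$ attain this minimum, $\rho=\ell t+t^2/2$ and $s=t^2/(2\rho)$.
Then
\[
k=2\rho^q\bigl(q(1+s)-1\bigr),\qquad\Phi_d(k,\ell)=2q\rho^{q-1}(\ell+t).
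\]
Moreover, $k^{1/q}/3\le\rho\le k^{1/q}$ and $t\le\sqrt{2\rho}\le\ell+t$.
\end{lemma}

\begin{proof}
The function to be minimized tends to infinity at both ends, so the minimum exists and is a stationary point.
This means that $k+2\rho^q=2q\rho^{q-1}t(\ell+t)$.
Both identities follow, as $t(\ell+t)=\rho(1+s)$.
Since $0<s\le1$ and $q\ge2$, we get $\rho^q\le k\le4q\rho^q\le(3\rho)^q$.
Lastly, $t^2\le2\rho\le(\ell+t)^2$. \qed
\end{proof}

\begin{lemma}\label{lem:upper}
Fix $\sigma$ and $2\le d<\infty$.
As $k\to\infty$, the factor suite satisfies $\log|Z|\le(1+o(1))\Phi_d(k,\log n)$, uniformly in $n\ge1$ and $\Hyp$.
\end{lemma}

\begin{proof}
Take $\ell=\log n$, and $t,\rho$ as in Lemma~\ref{lem:opt}.
Uniformly in $\ell$, we have $\rho\to\infty$ and $t\log(k+3)=o(\rho)$.
As $E\le\ell+4\log(k+3)$, it follows that
\[
tE\le x_1\le\ell t+t^2/2+o(\rho)=(1+o(1))\rho.
\]
Hence $y_2\le(2+o(1))\rho$ and $x_2\le(2+o(1))\rho^2$.

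For $j\ge3$, at most one of the indices $i$ and $j-i$ in~\eqref{eq:rec} equals $j-1$, and smaller indices contribute lower powers of $\rho$.
By induction,
\[
y_j\le(2+o(1))\rho^{2^{j-2}},\qquad x_j\le(2+o(1))\rho^{2^{j-1}}.
\]
Thus $(k+1+x_d)/t\le(1+o(1))\Phi_d(k,\ell)$.
The other terms in Lemma~\ref{lem:count} are negligible, because $1+2\ell\le(t+2\rho)/t=o(k/t)$. \qed
\end{proof}

\section{Unavoidable Tests}

\subsection{Hiding a fault}

A pomset is \emph{isolated} in $\Hyp$ if no other pomset has the same state.
The next lemma combines $\Hyp$ with the classical Rees quotient by the non-factors of a pomset.

\begin{lemma}\label{lem:mutant}
Let $\Hyp$ be a minimal PR with $n$ states.
Suppose that at most $k$ factors of $u\in\SP_d$ are not isolated in $\Hyp$.
Then some PR with at most $n+k$ states disagrees with $\Hyp$ on $u$ and nowhere else.
Consequently, $u$ belongs to every $(k,d)$-complete suite for $\Hyp$.
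\end{lemma}

\begin{proof}
Let $v\approx v'$ if $v=v'$, or if $v$ and $v'$ are both outside $\Fac(u)$ and have the same state in $\Hyp$.
Composing a non-factor of $u$ with any pomset gives a non-factor, so $\approx$ is a congruence.
The value $\Hyp(v)$ is constant on each class, and $\{u\}$ is a class.
The quotient can therefore recognize $L(\Hyp)$ with the membership of $u$ reversed.

Suppose that $j$ factors of $u$ are isolated.
The non-factors then occupy at most $n-j$ states of $\Hyp$.
So there are at most $|\Fac(u)|+n-j\le n+k$ classes. \qed
\end{proof}

\begin{remark}\label{rem:robust}
All our lower bounds count pomsets to which Lemma~\ref{lem:mutant} applies.
If $L(\Hyp)\subseteq\SP_d$, the faulty languages also lie in $\SP_d$, so a promise on width does not help.
Adaptivity and randomness do not help either.
A tester with error at most $1/3$, run on $\Hyp$ itself, must query each such pomset with probability at least $1/3$.
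\end{remark}

Isolated factors are free, so a hard specification should have many of them.

\begin{lemma}\label{lem:hard}
For each $n\ge4$, there is a minimal PR $\Hyp_n$ with $n$ states and a finite language of width $2$, in which all words of length at most $\lfloor\log n\rfloor-2$ are isolated.
\end{lemma}

\begin{proof}
Let $D$ consist of the first $n-2$ words, ordered by length and then alphabetically.
It is factor-closed and contains $\varepsilon$ and $a$.
It also contains the words in the statement, as there are at most $n/2$ of them.
Let $L=\{w\parallel w\mid w\in D\setminus\{\varepsilon\}\}$.
The states of the minimal PR of $L$ are the classes of pomsets accepted in the same contexts, and we list them.

The factors of elements of $L$ form the set $D\cup L$.
All other pomsets are accepted in no context and form one class.
The elements of $L$ are accepted in the context $\square$ only, and form a second class.
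A non-empty $w\in D$ is the only pomset accepted in $\square\parallel w$.
Finally, $\varepsilon$ is the only pomset accepted in $\square\cdot(a\parallel a)$.
This gives $n$ classes, and each element of $D$ is alone in its class. \qed
\end{proof}

\subsection{Many pomsets with few factors}

We now reverse the count of Lemma~\ref{lem:count}.
At each level, we use about the number $r$ of blocks that dominates the sum.
Given $\ell\ge0$, let $h=\max(0,\lfloor\ell\rfloor-2)$, and call a word \emph{short} if its length is between $1$ and $h$.

\begin{lemma}\label{lem:family}
Let $2\le d<\infty$, $\ell\ge0$ and $k^{1/q}\ge300$.
Let $\rho$ be as in Lemma~\ref{lem:opt}, so that $\rho\ge100$.
There is a set $B\subseteq\SP_d$ with
\[
\log|B|\ge\bigl(1-5/\sqrt\rho\bigr)\,\Phi_d(k,\ell),
\]
each element of which has at most $k$ factors other than short words.
\end{lemma}

\begin{proof}
Take $t$ and $s$ from Lemma~\ref{lem:opt}.
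Let $T_1=t$ and $T_j=2\rho^{2^{j-2}}$ for $j\ge2$, and let $r_j=\max(0,\lfloor T_j\rfloor-1)$.
Then $h+r_1\ge\ell+t-5\ge\sqrt{2\rho}-5>2$, and $r_j\ge2$ for $j\ge2$.
We define:
\begin{itemize}
\item $B_1$, the set of words of length $h+r_1$;
\item $B_2$, the set of sequential products of $r_2$ blocks $v\parallel v'$ with $v,v'\in B_1$;
\item for $j\ge3$, $B_j$, the set of sequential products of $r_j$ blocks $v\parallel a$ with $v\in B_{j-1}$.
\end{itemize}
The elements of $B_j$ are branches of width $j$.
We take $B=B_d$.

\emph{Counting factors.}
Let $\kappa_j$ be the largest number of factors of an element of $B_j$, leaving out $\varepsilon$, $a$ and the short words.
Then $\kappa_1\le r_1(r_1+1)/2\le t^2/2=s\rho$.
For $j\ge2$, there are at most $r_j(r_j+1)/2\le T_j^2/2-2$ non-empty products of consecutive blocks.
By Property~\ref{prop:fac},
\[
\kappa_2\le T_2^2/2-2+2T_2\kappa_1,\qquad
\kappa_j\le T_j^2/2-2+T_j\kappa_{j-1}\quad(j\ge3).
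\]
The first inequality gives $\kappa_2+2\le2\rho^2(1+2s)$.
The second then gives, by induction,
\[
\kappa_j+2\le2\rho^{2^{j-1}}\bigl(2^{j-1}(1+s)-1\bigr).
\]
For $j=d$, the right-hand side equals $k$ by Lemma~\ref{lem:opt}.

\emph{Counting pomsets.}
There are at least $|B_1|^2/2$ blocks $v\parallel v'$.
Unique decomposition yields
\[
\log|B|\ge\bigl(2(h+r_1)-1\bigr)\,r_2\cdots r_d.
\]
As $\ell+t\ge\sqrt{2\rho}$, the first factor is at least $2(\ell+t)-11\ge2(\ell+t)(1-4/\sqrt\rho)$.
Next, $T_2\cdots T_d=q\rho^{q-1}$ and $r_j/T_j\ge1-\rho^{-2^{j-2}}$.
Hence $r_2\cdots r_d\ge q\rho^{q-1}(1-2/\rho)$.
The claim follows from $\Phi_d(k,\ell)=2q\rho^{q-1}(\ell+t)$. \qed
\end{proof}

\section{The Complexity of Testing and Learning}

\subsection{A fixed number of threads}

\begin{theorem}[Every specification]\label{th:every}
Fix $\sigma\ge2$, $1\le d<\infty$ and a minimal PR $\Hyp$.
As $k\to\infty$,
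\[
\tau_d(\Hyp,k)=\sigma^{(\gamma_d+o(1))\,k^{1-2^{-d}}},
\]
where $\gamma_1=\sqrt2$ and
\[
\gamma_d=\frac{1}{\sqrt2}\cdot\frac{2^d}{2^d-1}\cdot\bigl(2^{d+1}-2\bigr)^{2^{-d}}\qquad(d\ge2).
\]
The factor suite attains this bound.
\end{theorem}

\begin{proof}
Let $n$ be the number of states of $\Hyp$.
\begin{description}
\item[One thread.]
For $k\ge2$, Theorem~\ref{th:complete} and Lemma~\ref{lem:count} with $t=\sqrt{2k}$ give
\[
\log\tau_1(\Hyp,k)\le\log|Z|\le\sqrt{2k}+E+2\log n+3.
\]
Conversely, a word of length $r=\lfloor\sqrt{2k}\rfloor-1$ has at most $1+r(r+1)/2\le k$ factors.
By Lemma~\ref{lem:mutant}, $\tau_1(\Hyp,k)\ge\sigma^r$.

\item[Several threads.]
For $\ell=0$ there are no short words.
Lemmas~\ref{lem:mutant} and~\ref{lem:family} thus give $\log\tau_d(\Hyp,k)\ge(1-o(1))\Phi_d(k,0)$.
Theorem~\ref{th:complete} and Lemma~\ref{lem:upper} give the upper bound $(1+o(1))\Phi_d(k,\log n)$.

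The minimizer $t$ for $\ell=0$ tends to infinity.
Using it in the definition of $\Phi_d(k,\log n)$ shows that $\Phi_d(k,\log n)\le(1+o(1))\Phi_d(k,0)$, since $n$ is fixed.

For $\ell=0$, Lemma~\ref{lem:opt} has $s=1$, $k=(4q-2)\rho^q$ and $t=\sqrt{2\rho}$.
Therefore
\[
\Phi_d(k,0)=\frac{2q}{2q-1}\cdot\frac{k}{\sqrt{2\rho}}=\gamma_d\,k^{1-2^{-d}},
\]
which completes the proof. \qed
\end{description}
\end{proof}

\begin{theorem}[The worst specification]\label{th:worst}
Fix $\sigma\ge2$ and $2\le d<\infty$.
As $k\to\infty$, uniformly in $n\ge4$,
\[
\log\tau_d(n,k)=(1+o(1))\,\Phi_d(k,\log n).
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{th:complete} and Lemma~\ref{lem:upper}.
For the lower bound, apply Lemma~\ref{lem:family} with $\ell=\log n$.
The short words are isolated in $\Hyp_n$ by Lemma~\ref{lem:hard}, so $\tau_d(\Hyp_n,k)\ge|B|$ by Lemma~\ref{lem:mutant}.
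The error term is uniform in $n$ because $\rho\ge k^{1/q}/3$. \qed
\end{proof}

\begin{example}
Let $d=2$, and let both $k$ and $(\log n)/k^{1/4}$ tend to infinity.
In Lemma~\ref{lem:opt} we then have $t=o(\ell)$, $s\to0$ and $\rho\sim\sqrt{k/2}$.
Hence
\[
\tau_2(n,k)=n^{(2\sqrt2+o(1))\sqrt k}.
\]
With one thread, the bound in the proof of Theorem~\ref{th:every} is only cubic in $n$, whatever the value of $k$.
\end{example}

\subsection{A growing number of threads}

Lemmas~\ref{lem:count} and~\ref{lem:family} are not asymptotic, so they also apply when $d$ depends on $k$.
Appendix~\ref{app:uniform} derives the following estimate, in which $2^{-\infty}=0$.

\begin{theorem}[All widths]\label{th:uniform}
For all $\sigma\ge2$, $2\le d\le\infty$, $n\ge4$ and $k\ge2\cdot300^2$,
\[
\log\tau_d(n,k)=\Theta\Bigl(k^{1-2^{-d}}+k^{1-2^{1-d}}\log(n+k)\Bigr),
\]
where the implied constants are absolute.
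\end{theorem}

\begin{corollary}
Fix $\sigma\ge2$ and $n\ge4$.
Let $k\to\infty$, let $d=d(k)\ge2$, and put $d^*=\log_2(\log_2k/\log_2\log_2k)$.
\begin{enumerate}
\item If $d\le d^*$, then $\tau_d(n,k)=2^{o(k)}$.
\item If $d\ge d^*+2$, then $\tau_d(n,k)=2^{\omega(k)}$.
\item If $d\ge\log_2\log_2k$, then $\tau_d(n,k)=k^{\Theta(k)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
With $x=k^{2^{1-d}}$, Theorem~\ref{th:uniform} reads $\log\tau_d(n,k)=\Theta(k/\sqrt x+k(\log k)/x)$.
The three assumptions give $x\ge(\log_2k)^2$, $x\le(\log_2k)^{1/2}$ and $x\le4$ respectively. \qed
\end{proof}

\subsection{Learning from membership queries alone}

We use the following result of Pommellet et al.~\cite{pommellet}.
If the target has at most $m$ states, their algorithm learns it with $O(m)$ equivalence queries, on hypotheses with at most $m$ states.
Its number of membership queries is polynomial in $m$, $\sigma$ and the depth of the counterexamples, where the depth of a pomset is the least depth of a binary term for it.

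\begin{corollary}\label{cor:learn}
Fix $\sigma\ge2$ and $1\le d<\infty$.
Suppose that an unknown language $L\subseteq\SP_d$ is recognized by a PR with at most $m$ states, and that $m$ is known.
The optimal worst-case number of membership queries needed to identify $L$ is $\sigma^{(\gamma_d+o(1))m^{1-2^{-d}}}$ as $m\to\infty$.
\end{corollary}

\begin{proof}
For the lower bound, let $\Hyp$ be the one-state PR of the empty language and let $k=m-1$.
When $L$ is empty, the learner must query every pomset given by Lemma~\ref{lem:mutant}.
The proof of Theorem~\ref{th:every} provides enough of them.

For the upper bound, run the algorithm of~\cite{pommellet}.
At each equivalence query, minimize the hypothesis to a PR $\Hyp$ with $n\le m$ states, and query its factor suite for $k=m-n$.
If all tests pass, then $L=L(\Hyp)\cap\SP_d$ is identified and we stop.
Otherwise, a failed test is a counterexample.

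Each element of $U$ has at most $m+1$ factors.
So $U$ is contained in the factor suite of a one-state PR with $m-1$ extra states, whose size is bounded by Theorem~\ref{th:every}.
Moreover, $|Z|\le m(m+|U|)$.

It remains to bound the depth of the tests.
An element of $P\cup U$ has depth at most $m$, since the subterms along a path of an $\varepsilon$-free term are distinct factors.
To choose $W$, view $\Hyp$ as a word automaton whose letters are the contexts $p\cdot\square$, $\square\cdot p$ and $p\parallel\square$ for $p\in P$.
Distinct states of this automaton are separated by words of length less than $n$.
We may thus take all contexts in $W$, and hence all tests, of depth $O(m)$.
The algorithm's own membership queries are then polynomially many. \qed
\end{proof}

\section{Conclusion and Further Developments}

For a fixed number of threads, the $W$-method for PRs can be replaced by a suite whose size is subexponential in the number of extra states.
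No other method can improve the leading term of its exponent, for any fixed specification.
Several questions remain.
\begin{description}
\item[Generating the suite.]
We have counted tests.
We have not analyzed the time needed to list them, or their total size.
\item[Lower-order terms.]
Our estimates are sharp for the logarithm of the number of tests as $k$ grows.
They do not determine the exact degree in $n$ for a given small $k$.
\item[The transition.]
When $d$ grows with $k$, Theorem~\ref{th:uniform} leaves the leading constant open.
\end{description}

\appendix

\section{Proof of Lemma~\ref{lem:order}}\label{app:order}

\paragraph{Defining the order.}
To each non-empty pomset we assign a polynomial in $\mathbb N[X]$.
Letters are sent to $X$, and for non-empty $u,v$,
\[
\varphi(uv)=\varphi(u)+\varphi(v),\qquad\varphi(u\parallel v)=\varphi(u)\varphi(v).
\]
This respects associativity and commutativity, and the degree of $\varphi(u)$ is the width of $u$.
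We compare polynomials by degree, then by their coefficients from the highest down.
This well-orders $\mathbb N[X]$.
Strict inequalities are preserved by addition and by multiplication by a non-zero polynomial.

Let $\alpha(u)$ and $\beta(u)$ be the numbers of blocks and of branches in the two decompositions of $u$, and let $\iota=\beta-\alpha$.
One of $\alpha(u)$ and $\beta(u)$ equals $1$, so
\begin{equation}\label{eq:iota}
\alpha=\max(1,1-\iota),\qquad\beta=\max(1,1+\iota).
\end{equation}

We put $\varepsilon$ first.
Non-empty pomsets are compared by $\varphi$, and then by $\iota$.
If both are tied, the two pomsets are of the same kind, and we continue recursively:
\begin{itemize}
\item Letters are compared alphabetically.
\item Sequential pomsets are compared by the lexicographic order on their sequences of blocks, which have equal length.
\item Parallel pomsets are compared by their multisets of branches. We find the greatest branch whose multiplicities differ, and the multiset with more copies of it is the greater.
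\end{itemize}
The recursive comparisons involve pomsets with fewer letters.
By induction on $m$, this defines a strict total order on the pomsets with at most $m$ letters, for every $m$.

\paragraph{Well-foundedness, factors and width.}
By induction, the value of $\varphi(u)$ at $2$ is at least twice the number of letters of $u$.
Each polynomial thus has finitely many preimages, so $\prec$ is a well-order.
Composing a non-empty pomset with another strictly increases $\varphi$, which proves item 2.
Item 3 holds because degrees are compared first.

\paragraph{Contexts.}
Let $u\prec v$ and $w\ne\varepsilon$.
It suffices to prove that $uw\prec vw$, $wu\prec wv$ and $u\parallel w\prec v\parallel w$.
If $u=\varepsilon$, this follows from item 2.
If $\varphi(u)<\varphi(v)$, the polynomials decide all three comparisons.
Otherwise $\varphi(u)=\varphi(v)$ and $\iota(u)\le\iota(v)$.
The polynomials are then tied in all three comparisons, and~\eqref{eq:iota} gives $\alpha(u)\ge\alpha(v)$ and $\beta(u)\le\beta(v)$.
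\begin{description}
\item[Sequential composition.]
We have $\iota(uw)=\iota(wu)=1-\alpha(u)-\alpha(w)$, which settles the case $\alpha(u)>\alpha(v)$.
If $\alpha(u)=\alpha(v)$, the block sequence of $u$ is lexicographically smaller than that of $v$.
This holds by definition if their length exceeds $1$, and it is the assumption $u\prec v$ otherwise.
Adding the blocks of $w$ on either side preserves the comparison.
\item[Parallel composition.]
We have $\iota(u\parallel w)=\beta(u)+\beta(w)-1$, which settles the case $\beta(u)<\beta(v)$.
If $\beta(u)=\beta(v)$, the multiset of branches of $u$ is smaller than that of $v$, for the same two reasons.
Adding the branches of $w$ preserves the comparison. \qed
\end{description}

\section{Proof of Theorem~\ref{th:uniform}}\label{app:uniform}

Write $\Psi=k^{1-1/(2q)}+k^{1-1/q}\log(n+k)$, with $1/q=0$ if $d=\infty$.
All implied constants below are absolute.

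\subsection{The upper bound}

\paragraph{Few threads.}
Suppose that $k^{1/q}\ge10$, and let $R=k^{1/q}/10\ge1$.
Then $d\le q\le k$, so $\log(j-1)\le E$ for $2\le j\le d$.
We apply Lemma~\ref{lem:count} with
\[
t=\min\bigl(R/(2E),\sqrt{R/2}\bigr).
\]
First, $x_1\le tE+t^2+\frac14\le2R$.
Next, suppose that $x_i\le K$ for all $i<j$, where $K\ge2R$ and $2\le j\le d$.
Then $y_j+\frac12\le tE+2K+\frac12\le\frac52K$, so $x_j\le5K^2$.
By induction, $5x_j\le(10R)^{2^{j-1}}$, and in particular $x_d\le k$.
As $E=O(\log(n+k))$, we obtain
\[
\log|Z|\le1+2\log n+(2k+1)\bigl(2E/R+\sqrt{2/R}\bigr)=O(\Psi).
\]

\paragraph{Many threads.}
Suppose that $k^{1/q}<10$, which includes the case $d=\infty$.
Here it is enough to count straight-line programs.
Given $u\in U\setminus P$, list its factors outside $P$ by increasing number of letters.
The list has at most $k+1$ entries and ends with $u$.
Each entry is a letter, or a composition of two pomsets that lie in $P$ or occur earlier in the list.
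Hence
\[
|U\setminus P|\le(k+1)\bigl(\sigma+2(n+k)^2\bigr)^{k+1}.
\]
It follows that $\log|Z|=O(k+k\log(n+k))=O(\Psi)$.

\subsection{The lower bound}

In Lemma~\ref{lem:opt}, we have $k\le4q\rho^q$, $\ell+t\ge(\ell+\sqrt\rho)/2$ and $\rho\le k^{1/q}$.
For every finite $d\ge2$, this gives
\begin{equation}\label{eq:phi}
\Phi_d(k,\ell)\ge\frac{k(\ell+t)}{2\rho}\ge\frac14\Bigl(k^{1-1/(2q)}+k^{1-1/q}\ell\Bigr).
\end{equation}

Let $d'$ be the largest integer with $2\le d'\le d$ such that $(k/2)^{1/q'}\ge300$, where $q'=2^{d'-1}$.
It exists because $k\ge2\cdot300^2$.
Apply Lemma~\ref{lem:family} with width $d'$, budget $k/2$ and $\ell=\log\max(n,k)\ge\frac12\log(n+k)$.

If $n\ge k$, the short words are isolated in $\Hyp_n$.
Otherwise, there are at most $k/2$ short words.
In both cases, each element of $B$ has at most $k$ factors that are not isolated in $\Hyp_n$.
By Lemma~\ref{lem:mutant}, and since $\rho\ge100$,
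\[
\log\tau_d(n,k)\ge\log|B|\ge\tfrac12\,\Phi_{d'}(k/2,\ell).
\]
If $d'=d$, this is $\Omega(\Psi)$ by~\eqref{eq:phi}.
If $d'<d$, the maximality of $d'$ gives $(k/2)^{1/q'}<300^2$.
Then~\eqref{eq:phi} yields $\Omega(k+k\log(n+k))$, which is again $\Omega(\Psi)$. \qed

\end{document}
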